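# The Exact Efficiency Bound for Variance Estimation in Heteroscedastic Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider fixed-design nonparametric regression with errors $\sqrt{c_i}\,\varepsilon_i$, where the $c_i$ are known and the $\varepsilon_i$ are i.i.d. with unknown law, variance $\sigma^2$ and finite kurtosis $\gamma_4$. The least squares estimator of Zhou, Cheng and Tong (2014) has asymptotic variance $\delta(\gamma_4-1)\sigma^4/n$, where $\delta\ge1$ measures the heteroscedasticity. We find the exact local asymptotic minimax variance and construct an estimator that attains it. We assume that the mean has known Hölder smoothness $\alpha$, that the design does not concentrate, that all but $o(n)$ weights are of larger order than $n^{1/2-2\alpha}$, and that an oscillation index $\kappa$ of the weights exists, as it always does along subsequences. The optimal variance contains no factor $\delta$. If $\kappa>0$ and the skewness is nonzero, it is strictly below the homoscedastic bound $(\gamma_4-1)\sigma^4/n$. No error density is needed. For the equally spaced design, the condition on small weights cannot be weakened.

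## 1. Introduction

Suppose that we observe

$$y_i=f(x_i)+\sqrt{c_i}\,\varepsilon_i,\qquad i=1,\dots,n.\tag{1}$$

The design points $x_i\in[0,1]$ and the weights $c_i>0$ are known and may depend on $n$. The function $f$ is unknown. The $\varepsilon_i$ are i.i.d. with mean zero and an unknown law having variance $\sigma^2$, skewness $\gamma_3$ and finite kurtosis $\gamma_4$. Our question is how accurately $\sigma^2$ can be estimated.

For equal weights and a smooth mean, the answer is known. Rice [2] and Hall et al. [3] proposed difference-based estimators. The residual-based estimator of Hall and Marron [4] and the least squares estimator of Tong and Wang [5] have asymptotic variance $(\gamma_4-1)\sigma^4/n$, which Tong et al. [6] identified as the semiparametric efficiency bound. Rates for rough means were studied by Wang et al. [7] for the equally spaced design, and in [8–10] for random designs.

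Unequal weights were treated by Zhou, Cheng and Tong [1]. They take $x_i=i/n$, a mean with bounded second derivative, $\sum c_i=n$, and $\max c_i=O(n^s)$ with $s<1/4$. Their main result, Theorem 4 of [1], is

$$\sqrt{n/\delta}\,(\widehat\sigma_1^2-\sigma^2)\xrightarrow{d}N\big(0,(\gamma_4-1)\sigma^4\big),\qquad \delta=\frac1n\sum_{i=1}^nc_i^2\ge1.\tag{2}$$

Zhou et al. [11] subsequently adapted the optimal difference sequences of [3] to heteroscedastic errors. Estimators of these kinds are quadratic forms in the data. A quadratic form that is unbiased at $f=0$ has variance at least $(\gamma_4-1)\sigma^4/n$ there, by the Cauchy–Schwarz inequality applied to its diagonal.

We show that the factor $\delta$ can be removed, and that even the homoscedastic bound can be improved. Under conditions (C1)–(C3) of Section 2, the optimal asymptotic variance is $V/n$, where

$$V=\sigma^4\left\{\gamma_4-1-\frac{\kappa\,\gamma_3^2}{\kappa+(1-\kappa)/(\sigma^2I)}\right\}.\tag{3}$$

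Here $I\in(0,\infty]$ is the Fisher information for location of the error law, and the fraction is read as zero when $\kappa=0$. The index $\kappa\in[0,1]$ measures how badly the numbers $\sqrt{c_i}$ are approximated by functions with Hölder norm of order $\sqrt n$. One estimator attains (3) for every error law with four moments, including discrete laws. No upper bound on the weights is required.

Dividing (1) by $\sqrt{c_i}$ gives a varying coefficient model without an intercept. For i.i.d. covariates and error densities with finite Fisher information, efficient estimation of features of the error law has been studied by Müller et al. [12] and, for varying coefficient models, by Schick and Zhu [13]. Correcting an estimator by means of the constraint $E\varepsilon=0$ is a standard idea in that literature, as is the tangent space calculation behind the algebraic form of (3). Our contributions are the index $\kappa$ for deterministic arrays, its dependence on smoothness, and the attainment of the bound without regularity of the error law under a sharp condition on the weights.

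Section 2 constructs the estimators, and Section 3 states the theorems. Section 4 compares asymptotic variances in an example. Section 5 concludes, and Section 6 contains the proofs.

## 2. Methodology

Let $\mathcal P$ be the set of laws with mean zero, positive variance and finite fourth moment. We give it the Wasserstein metric of order four, so $P_n\to P$ means weak convergence together with convergence of fourth moments. Write $\mu_j=E\varepsilon^j=\gamma_j\sigma^j$. Put $I=\int p'^2/p$ if the law has an absolutely continuous density $p$ on $\mathbb R$, and $I=\infty$ otherwise.

Fix $\alpha>0$ and let $k=\lceil\alpha\rceil-1$. For $g:\mathbb R\to\mathbb R$, let $\|g\|_\alpha$ be the maximum of $\sup|g^{(j)}|$, $0\le j\le k$, and the Hölder constant of order $\alpha-k$ of $g^{(k)}$. Hölder functions on $[0,1]$ extend to $\mathbb R$ with comparable norm, so the assumption of [1] is the case $\alpha=2$. Set

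$$w_i=c_i^{-1/2},\qquad \theta_i=w_if(x_i),\qquad z_i=w_iy_i=\theta_i+\varepsilon_i,$$

and define

$$\kappa_n(L)=\min_{\|g\|_\alpha\le L\sqrt n}\ \frac1n\sum_{i=1}^n\{1-w_ig(x_i)\}^2\in[0,1].\tag{4}$$

The minimum exists by the Arzelà–Ascoli theorem. We use three conditions.

**(C1)** For every $M$, the number of $i$ with $c_i\le Mn^{1/2-2\alpha}$ is $o(n)$.

**(C2)** For every $\epsilon>0$ there is $\tau>0$ such that, for large $n$, any union of at most $\tau n$ intervals of total length at most $\tau$ contains $x_i$ for at most $\epsilon n$ indices $i$.

**(C3)** As $L\to\infty$, both $\liminf_n\kappa_n(L)$ and $\limsup_n\kappa_n(L)$ tend to the same number $\kappa$.

Condition (C1) holds if $\alpha>1/4$ and the weights are bounded away from zero. For $\alpha=2$, it only asks that most weights be of larger order than $n^{-7/2}$. The equally spaced design satisfies (C2) with $\tau=\epsilon/2$. Since $\kappa_n(L)$ is monotone in $L$, every subsequence has a further subsequence along which (C3) holds.

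All definitions below are for sufficiently large $n$.

*The pilot estimator.* For a set $B$ of indices, let $\mathcal L_B$ consist of the vectors that vanish outside $B$ and equal $w_iu(x_i)$ on $B$, for a polynomial $u$ of degree at most $k$. Let $\theta_B$ be $\theta$ with the coordinates outside $B$ set to zero. If the points $x_i$, $i\in B$, lie in an interval of length $h$, Taylor's theorem gives

$$\operatorname{dist}(\theta_B,\mathcal L_B)^2\le\|f\|_\alpha^2\,h^{2\alpha}\sum_{i\in B}w_i^2.\tag{5}$$

By (C1), we can choose $K=K_n\to\infty$ so slowly that $K^3\le n$ and

$$K^2|D|=o(n),\qquad D=\{i:c_i<K^{6\alpha+2}n^{1/2-2\alpha}\}.\tag{6}$$

Cover $[0,1]$ by at most $2n/K^3$ disjoint intervals of length $K^3/n$, called cells. For each cell, take the space $\mathcal L_B$, where $B$ consists of the $i\notin D$ with $x_i$ in that cell. Let $\Pi_0$ be the orthogonal projection onto the span of these spaces and of the coordinate vectors indexed by $D$. The pilot is the residual-based estimator

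$$\widetilde\sigma^2=\frac{|z-\Pi_0z|^2}{n-\operatorname{tr}\Pi_0}.\tag{7}$$

*A contrast that removes the mean.* By (C3), we can choose $L_n\to\infty$ with $\kappa_n(L_n)\to\kappa$. Let $g$ attain (4) for $L=L_n$, and put

$$R=L_n\sqrt n,\qquad\pi_i=w_ig(x_i),\qquad a_i=1-\pi_i,\qquad\omega_i=1+|\pi_i|.\tag{8}$$

Convex duality, used as in optimal recovery [14], shows that $f$ contributes only $o(n^{-1/2})$ to $n^{-1}\sum a_iz_i$. This contrast therefore reveals $\kappa\bar\varepsilon$, which is correlated with the pilot when $\kappa\gamma_3\ne0$. It also contains the noise $n^{-1}\sum(a_i-\kappa)\varepsilon_i$. The remaining steps use residuals to remove as much of this noise as possible.

*Residuals.* Partition the indices into groups of three kinds.

1. If $|\pi_i|>K$, put $s_i=(|g(x_i)|/R)^{1/\alpha}$. Let $Q(i)$ be the half-open dyadic interval that contains $x_i$ and has length in $(s_i/2,s_i]$. Indices with the same $Q(i)$ form a group.
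2. Indices $i\notin D$ with $|\pi_i|\le K$ are grouped by cell.
3. Each remaining index is a group by itself.

Define

$$\nu=\frac1n\sum_{\text{groups}}\max_{i\in\text{group}}\omega_i^2+\frac{\max_i\omega_i}{\sqrt n}+\frac1K,\qquad m=\lfloor\nu^{-1/4}\rfloor,\quad\eta=m^{-3/4},\quad T=\lceil\log m\rceil.\tag{9}$$

We have $m\le n^{1/8}$, and Lemma 8 shows that $m\to\infty$.

Sort each group by decreasing $\omega_i$ and cut it into consecutive blocks of size $m$, the last of which may be smaller. Let $\Pi$ be the sum of the orthogonal projections onto $\mathcal L_B$ over all blocks $B$. Put $G=\{i:\Pi_{ii}\le\eta\}$, and let $\mathbb A$ denote the average over $i\in G$. For $i\in G$, set $H_{ii}=0$ and

$$H_{ij}=\frac{\Pi_{ij}}{1-\Pi_{ii}}\ \ (j\ne i),\qquad r_i=z_i-\sum_jH_{ij}z_j,\qquad b_i=a_i-\mathbb Aa_i.\tag{10}$$

*Bias correction.* Let $\phi$ be the characteristic function of $\varepsilon$, and put

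$$\chi_t(x)=e^{\mathrm itx}-\phi(t)(1+\mathrm itx).\tag{11}$$

Since $E\chi_t(\varepsilon)=E\chi_t'(\varepsilon)=0$, replacing $\varepsilon_i$ by $r_i$ in $\chi_t$ causes no first-order bias. The higher-order bias still matters, because $m$ may grow very slowly. To remove it, define, for any function $\varphi$ from $[-T,T]$ to the closed unit disc,

$$q_i[\varphi](t)=\prod_{j:H_{ij}\ne0}\varphi(-H_{ij}t),\qquad \xi_i[\varphi](t)=e^{\mathrm itr_i}-\varphi(t)\,q_i[\varphi](t)\,(1+\mathrm itr_i).\tag{12}$$

With $\operatorname{pr}$ denoting projection onto the disc, iterate

$$\widehat\phi_0=1,\qquad\widehat\phi_{l+1}(t)=\operatorname{pr}\big\{\widehat\phi_l(t)+\mathbb A\,\xi_i[\widehat\phi_l](t)\big\},\tag{13}$$

and let $\widehat\phi$ be the iterate with $l=\lceil\log_2n\rceil$. This is in the spirit of iterated bootstrap bias correction [15].

*The final estimator.* Let $\widehat X_i\in\mathbb R^{2T^2}$ list the real and imaginary parts of $\xi_i[\widehat\phi](t)$ for $t=1/T,2/T,\dots,T$. Compute the ridge fit

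$$\widehat\beta=\arg\min_\beta\big\{\mathbb A(r_i-\beta'\widehat X_i)^2+|\beta|^2/T\big\},\qquad\widehat v=\mathbb A(r_i-\widehat\beta'\widehat X_i)^2.\tag{14}$$

The use of a growing family of moment functions in place of a score follows [16, 17]. If $\kappa=0$, set $\widehat\sigma^2=\widetilde\sigma^2$. Otherwise set

$$\widehat\sigma^2=\widetilde\sigma^2-\frac{\mathbb Ar_i^3}{\kappa\widetilde\sigma^2+(1-\kappa)\widehat v}\,U,\qquad U=\frac1n\sum_{i=1}^na_iz_i-\widehat\beta'\,\mathbb A(b_i\widehat X_i).\tag{15}$$

All tuning quantities depend only on $\alpha$ and the arrays of design points and weights.

## 3. Main Results

Throughout, $f$ may depend on $n$, and $Z$ is standard normal. The loss $\ell$ is any nonconstant, bounded, continuous, even function that is nondecreasing on $[0,\infty)$. The first theorem concerns the pilot.

**Theorem 1.** *Let the design be arbitrary, let the error law $P\in\mathcal P$ be fixed, and let $\|f\|_\alpha=O(1)$.*

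(i) *Under (C1), $\sqrt n(\widetilde\sigma^2-\sigma^2)\xrightarrow{d}N(0,(\gamma_4-1)\sigma^4)$.*

(ii) *Instead of (C1), assume that $\alpha>1/4$, $\sum c_i=n$ and $\delta=o(n)$. Compute the pilot from the $n_0$ observations with $c_i\ge1/\log(n/\delta)$. Then $n_0\ge(1-o(1))n/\delta$, and the limit in* (i) *holds with $n_0$ in place of $n$.*

Part (ii) is asymptotically at least as accurate as (2) for every array of weights allowed there, since $\delta\le\max c_i$. The next two theorems are our main result.

**Theorem 2.** *Assume (C1)–(C3), and let $\|f\|_\alpha\le\Lambda_n$, where $\Lambda_n=\min(m,L_n)\to\infty$. For every fixed error law $P\in\mathcal P$,*

$$\sqrt n(\widehat\sigma^2-\sigma^2)\xrightarrow{d}N(0,V),$$

*with $V$ given by (3). If instead the error law is $P_n$, and $P_n\to P$ in $\mathcal P$, then*

$$\limsup_nE\,\ell\big(\sqrt n\{\widehat\sigma^2-\sigma^2(P_n)\}\big)\le E\,\ell(\sqrt VZ).$$

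For a neighbourhood $\mathcal U$ of $P$, define

$$\mathcal R_n(\mathcal U,L)=\inf_S\ \sup_{P'\in\mathcal U,\ \|f\|_\alpha\le L}E_{P',f}\,\ell\big(\sqrt n\{S-\sigma^2(P')\}\big),$$

where $S$ ranges over all estimators. Put

$$\underline{\mathcal R}(P)=\inf_{\mathcal U}\lim_{L\to\infty}\liminf_n\mathcal R_n(\mathcal U,L),\tag{16}$$

and define $\overline{\mathcal R}(P)$ in the same way with $\limsup_n$.

**Theorem 3.** *Under (C2) and (C3), $\underline{\mathcal R}(P)\ge E\,\ell(\sqrt VZ)$ for every $P\in\mathcal P$. If (C1) also holds, then*

$$\underline{\mathcal R}(P)=\overline{\mathcal R}(P)=E\,\ell(\sqrt VZ).$$

For normal errors, $V=2\sigma^4$ for every $\kappa$. The following result therefore shows that (C1) cannot be weakened.

**Theorem 4.** *Let $x_i=i/n$ and $P=N(0,\sigma^2)$. If (C1) fails, then $\overline{\mathcal R}(P)>E\,\ell(\sqrt2\,\sigma^2Z)$.*

Finally, we evaluate $\kappa$ in two cases.

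**Theorem 5.** *Let $x_i=i/n$.*

(i) *If $\alpha\le1/2$ and $\sum c_i=O(n)$, then (C3) holds with $\kappa=0$.*

(ii) *Let $\alpha>1/2$, and let $c_1,c_2,\dots$ be a positive stationary ergodic sequence with $Ec_1^{-1}<\infty$. Almost every realization satisfies (C1)–(C3), with*

$$\kappa=1-\frac{(Ec_1^{-1/2})^2}{Ec_1^{-1}}.$$

Part (ii) covers periodic weights, by taking a random phase. Consider nonconstant periodic weights and $\gamma_3\ne0$. The optimal variance is $(\gamma_4-1)\sigma^4/n$ for $1/4<\alpha\le1/2$, and it drops to a strictly smaller value as soon as $\alpha>1/2$. If also $I=\infty$, the smaller value is $(\gamma_4-1-\gamma_3^2)\sigma^4/n$, the classical bound for a known mean.

## 4. A Numerical Comparison

Let $x_i=i/n$ and $\alpha=2$, and let the weights alternate between $1/5$ and $9/5$. Then $\delta=1.64$ and $\kappa=1/5$. Table 1 evaluates (2), Theorem 1 and Theorem 2 for three centred error laws. The entries come from the formulas, not from simulation.

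Table 1: Asymptotic variances in units of $\sigma^4/n$.

| Error law | $\gamma_3^2$ | $\gamma_4$ | $\sigma^2I$ | Estimator of [1] | $\widetilde\sigma^2$ | $\widehat\sigma^2$ |
|---|---|---|---|---|---|---|
| Normal | 0 | 3 | 1 | 3.28 | 2 | 2 |
| Gamma, shape 3 | 4/3 | 5 | 3 | 6.56 | 4 | 24/7 |
| Exponential | 4 | 9 | $\infty$ | 13.12 | 8 | 4 |

For exponential errors, $\widehat\sigma^2$ has half the asymptotic variance of the infeasible estimator $n^{-1}\sum\varepsilon_i^2$.

## 5. Conclusion

Under (C1)–(C3), known heteroscedasticity causes no loss in the estimation of $\sigma^2$. It gives a strict gain exactly when $\kappa\gamma_3\ne0$, and (3) is the best possible variance.

The estimator (15) uses the value of $\alpha$ and slowly growing tuning sequences, and we make no claim about its performance in small samples. Adaptation to $\alpha$, and the exact bound when (C1) fails, are not treated here.

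## 6. Proofs

We begin with five lemmas. Constants $C$ depend only on $\alpha$ and on a bound for the fourth moments of the errors. Further dependence is shown by a subscript.

**Lemma 6.** *Assume (C2) and (C3), and put $\Delta=n^{-1}\sum a_i\pi_i$.*

(a) *We have $0\le\Delta\to0$, and for every $u$ with $\|u\|_\alpha<\infty$,*

$$\Big|\frac1n\sum_ia_iw_iu(x_i)\Big|\le\frac{\Delta\|u\|_\alpha}{R}.\tag{17}$$

(b) *The averages over $1\le i\le n$ of $a_i$ and $a_i^2$ tend to $\kappa$. Those of $\pi_i$ and $\pi_i^2$ tend to $1-\kappa$. Moreover, $\sum\pi_i^2\le n$.*

(c) *For every smooth $\zeta\ge0$ with compact support,*

$$\sum_i\zeta(x_i)\pi_i^2\le\sum_i\zeta(x_i)+2n\Delta\|g\zeta\|_\alpha/R.\tag{18}$$

(d) $\max_i|\pi_i|=o(\sqrt n)$.

*Proof.* (a) The vector $\pi$ is the projection of $(1,\dots,1)$ onto a convex set. Hence $\sum a_i\{w_iu(x_i)-\pi_i\}\le0$ whenever $\|u\|_\alpha\le R$. Symmetry and scaling give (17) and $\Delta\ge0$.

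Fix $L$, and let $n$ be so large that $L\le L_n/2$. For $\|u\|_\alpha\le L\sqrt n$, expanding the square gives

$$\frac1n\sum_i\{1-w_iu(x_i)\}^2\ge\kappa_n(L_n)+\frac2n\sum_ia_i\{\pi_i-w_iu(x_i)\}\ge\kappa_n(L_n)+\Delta.$$

Thus $\Delta\le\kappa_n(L)-\kappa_n(L_n)$. Let $n\to\infty$ and then $L\to\infty$.

(b) The average of $a_i^2$ is $\kappa_n(L_n)$. Now average the identities $a_i=a_i^2+a_i\pi_i$ and $1=a_i^2+2a_i\pi_i+\pi_i^2$.

(c) Use $\pi_i^2\le1-2a_i\pi_i$, and apply (17) with $u=g\zeta$.

(d) Given $\epsilon$, take $\tau$ from (C2). Let $\zeta$ be a translate of a fixed smooth function with values in $[0,1]$ and support of length $\tau$, equal to one at a design point maximizing $|\pi_i|$. Then $\|g\zeta\|_\alpha\le C_\tau R$, and (18) gives $\max\pi_i^2\le\epsilon n+2C_\tau n\Delta$. □

The next lemma shows that the large coordinates of $\pi$ cannot be too isolated. The local scale in its proof is of the kind used by Fefferman and Phong [18].

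**Lemma 7.** *Assume (C1)–(C3). If $\mathcal H$ consists of one index from each group of the first kind, then $\sum_{i\in\mathcal H}\pi_i^2=o(n)$.*

*Proof.* By Lemma 6(b), $|\mathcal H|\le n/K^2=o(n)$. We construct a function $\zeta$ with small support and apply (18).

*Step 1: a local scale.* Put $u=g/R$ and

$$h(x)=\max_{0\le j\le k}|u^{(j)}(x)|^{1/(\alpha-j)}\le1.$$

For $i\in\mathcal H$ we have $h(x_i)\ge s_i>0$. When $h=h(x)>0$, let $u_x(t)=h^{-\alpha}u(x+ht)$. Then $\max_{j\le k}|u_x^{(j)}(0)|=1$, and $u_x^{(k)}$ has Hölder constant at most one. Taylor's theorem gives

$$|u_x^{(j)}(t)-u_x^{(j)}(0)|\le C|t|^{\alpha-k}\qquad(|t|\le1,\ j\le k).$$

Hence there are $\vartheta\in(0,1/4]$, depending only on $\alpha$, and $j=j(x)\le k$, such that

$$h/2\le h(x+ht)\le2h,\qquad|u_x^{(j)}(t)|\ge1/2\qquad(|t|\le4\vartheta).\tag{19}$$

Consider the intervals with centres $x_i$ and radii $\vartheta h(x_i)$, $i\in\mathcal H$. By the finite Vitali covering lemma, there is a disjoint subfamily whose concentric triples $J$ cover all these centres. The total length of the $J$ is at most $5$.

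Let $J^*$ denote the corresponding quadruples. If $x'\in J^*$, then by (19) the original interval has length at least $\vartheta h(x')$ and lies within distance $10\vartheta h(x')$ of $x'$. By disjointness, each point belongs to at most $20$ of the $J^*$.

*Step 2: counting.* Fix a large integer $N$. Divide each $J$ into $N$ equal pieces, and mark those that contain some $x_i$, $i\in\mathcal H$. We claim that each $J$ has at most $C\sqrt N$ marked pieces. Let $x$ be the centre of $J$, and put $h=h(x)$.

First consider the points in $J$ with $s_i\ge h/\sqrt N$. Their intervals $Q(i)$ are distinct, meet $J$, and have lengths between $h/(2\sqrt N)$ and $2h$. At most $Ch/l$ dyadic intervals of length $l\le2h$ meet $J$. Summing over dyadic $l$ shows that there are at most $C\sqrt N$ such points.

The other points have the form $x+ht$ with $|u_x(t)|<N^{-\alpha/2}$. Suppose that they occupy $M$ pieces, and let $j=j(x)$. If $j=0$, then (19) gives $M=0$ for large $N$. If $j\ge1$ and $M\ge4j$, we can select $j+1$ of these values of $t$ with mutual distances at least $3\vartheta M/(jN)$. The mean value theorem for divided differences and (19) then give

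$$1/2\le CN^{-\alpha/2}(N/M)^j.$$

Since $j<\alpha$, this implies $M\le C\sqrt N$. The claim follows.

*Step 3: the test function.* For each marked piece $S$, let $\zeta_S$ be a rescaled copy of one fixed smooth function with values in $[0,1]$, equal to one on $S$ and supported in the concentric triple of $S$. For $N\ge6$, this triple lies in $J^*$.

In the variable $t$, the product of $u_x$ and this bump has norm at most $C_N$, by Leibniz's rule. Scaling back does not increase the norm, because $h\le1$. Hence $\|u\zeta_S\|_\alpha\le C_N$.

Put $\zeta=\sum_S\zeta_S$. At any pair of points, at most $C$ terms contribute. Therefore $\zeta\le C$ and $\|u\zeta\|_\alpha\le C_N$. Also $\zeta(x_i)\ge1$ for $i\in\mathcal H$. By (18),

$$\sum_{i\in\mathcal H}\pi_i^2\le C\,\#\{i:x_i\in\operatorname{supp}\zeta\}+C_Nn\Delta.$$

The support of $\zeta$ is a union of at most $20|\mathcal H|=o(n)$ intervals, of total length at most $C/\sqrt N$. Divide by $n$, let $n\to\infty$ and then $N\to\infty$, and use (C2). □

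**Lemma 8.** *Assume (C1)–(C3). Then $m\to\infty$, and the following hold for large $n$.*

(a) *We have $\sum_{i\notin G}\omega_i^2=o(n)$. Consequently $|G|/n\to1$, $\mathbb Aa_i\to\kappa$, $\mathbb Ab_i^2\to\kappa(1-\kappa)$, and $|b_i|\le3\omega_i\le3\sqrt n/m^4$.*

(b) *For $i\in G$, $\sum_jH_{ij}^2\le2\eta$.*

(c) *If $\|f\|_\alpha\le m$, the numbers $d_i=\theta_i-\sum_jH_{ij}\theta_j$ satisfy $\mathbb A(\omega_id_i^2)\le Cn^{-1/2}m^{-2}$.*

*Proof.* Groups of the first kind contribute $o(n)$ to the sum in (9), by Lemma 7. Those of the second kind contribute at most $8n/K$, and those of the third at most $4K^2|D|$. With Lemma 6(d), this gives $\nu\to0$.

(a) In any block other than the first of its group, the maximum of $\omega_i^2$ is at most its average over the preceding block. Since $\sum\omega_i^2\le4n$ and $\dim\mathcal L_B\le k+1$,

$$\eta\sum_{i\notin G}\omega_i^2\le\sum_i\omega_i^2\Pi_{ii}\le(k+1)(n\nu+4n/m)\le Cn/m.$$

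This proves the first assertion. The others follow from Lemma 6(b) and (9).

(b) Since $\Pi$ is an orthogonal projection, the sum equals $\Pi_{ii}/(1-\Pi_{ii})$.

(c) We have $|d_i|\le2|(\theta-\Pi\theta)_i|$. In groups of the first kind, $w_i^2|Q(i)|^{2\alpha}\le\pi_i^2/R^2$, and these numbers sum to at most one. In groups of the second kind, $\omega_i\le2K$ and, by (6),

$$w_i^2(K^3/n)^{2\alpha}\le K^{-2}n^{-1/2}.\tag{20}$$

Groups of the third kind do not meet $G$. Applying (5) to each block gives

$$\sum_{i\in G}\omega_id_i^2\le C\|f\|_\alpha^2\big(\max_i\omega_i+\sqrt n/K\big)\le Cm^2\nu\sqrt n\le C\sqrt n/m^2.\qquad\square$$

In the next lemma the error law may depend on $n$, and $\sigma^2$, $\phi$ and $\chi_t$ refer to the current law.

**Lemma 9.** *Assume (C1)–(C3), $\|f\|_\alpha\le m$, and uniformly bounded fourth moments. There are events $\mathcal E$, with probability tending to one, such that the following hold with $\|Y\|_{\mathcal E}^2=E(|Y|^21_{\mathcal E})$. For large $n$ and all $|t|\le T$,*

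$$\sqrt n\,\big\|\mathbb A\,b_i\{\xi_i[\widehat\phi](t)-\chi_t(\varepsilon_i)\}\big\|_{\mathcal E}\le CT^6m^{-1/4},\tag{21}$$

$$\mathbb A\,\big\|\xi_i[\widehat\phi](t)-\chi_t(\varepsilon_i)\big\|_{\mathcal E}^2\le CT^5\eta.\tag{22}$$

*Proof. Step 1: the event.* Write $r_i=\varepsilon_i-u_i+d_i$, where $u_i=\sum_jH_{ij}\varepsilon_j$ is independent of $\varepsilon_i$. Lemma 8 and $m\le n^{1/8}$ give

$$Eu_i^4\le C\eta^2,\qquad\mathbb A\{(1+b_i^2)d_i^2\}\le Cm^{-6},\qquad\mathbb Ad_i^4\le n(\mathbb Ad_i^2)^2\le Cm^{-4}.$$

Hence

$$E\,\mathbb A(r_i-\varepsilon_i)^4\le C\eta^2,\qquad E\,\mathbb Ar_i^4\le C.\tag{23}$$

If each $Y_i$ depends only on the errors in the block of $i$, independence of the blocks gives

$$\operatorname{Var}(\mathbb AY_i)\le C(m/n)\,\mathbb AE|Y_i|^2.\tag{24}$$

Let $\varrho_i$ stand for either $1$ or $b_i$, so that $\mathbb A\varrho_i^2\le C$. The mean of $\mathbb A\varrho_ir_i$ is $O(m^{-3})$, and its variance is $O(m/n)=O(m^{-7})$. Together with (23), this shows that

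$$\mathcal E=\{\mathbb Ar_i^2\le\sigma^2+1,\ |\mathbb Ar_i|\le\eta,\ |\mathbb Ab_ir_i|\le\eta\}$$

has probability tending to one.

*Step 2: a contraction.* For a possibly random function $\varphi$ with values in the unit disc, put

$$\mathcal N(\varphi)=\sup_{0<|t|\le T}t^{-2}\|\varphi(t)-\phi(t)\|_{\mathcal E}.$$

Two products of numbers in the disc differ by at most the sum of the absolute differences of their factors. Since $|\phi(t)-1|\le\sigma^2t^2/2$, Lemma 8(b) and Minkowski's inequality give

$$|q_i[\phi](t)-1|\le\sigma^2\eta t^2,\qquad\|q_i[\varphi](t)-q_i[\phi](t)\|_{\mathcal E}\le2\eta t^2\mathcal N(\varphi).\tag{25}$$

Suppressing the argument $t$, we have the identity

$$\begin{aligned}\xi_i[\varphi]-\xi_i[\phi]+\varphi-\phi={}&(\varphi-\phi)\{-\mathrm itr_i+(1-q_i[\phi])(1+\mathrm itr_i)\}\\&-\varphi\,(q_i[\varphi]-q_i[\phi])(1+\mathrm itr_i).\end{aligned}$$

Multiply by $\varrho_i$ and average. On $\mathcal E$, the first term is at most $CT^3\eta|\varphi-\phi|$ in modulus. By Cauchy–Schwarz, the second is at most $CT(\mathbb A\varrho_i^2|q_i[\varphi]-q_i[\phi]|^2)^{1/2}$. The $\varrho_i$ are deterministic, so (25) yields

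$$\big\|\mathbb A\varrho_i\{\xi_i[\varphi]-\xi_i[\phi]+\varphi-\phi\}(t)\big\|_{\mathcal E}\le CT^3\eta\,t^2\mathcal N(\varphi).\tag{26}$$

No independence between $\varphi$ and the data was used.

Next, $Ee^{\mathrm itr_i}=\phi(t)q_i[\phi](t)e^{\mathrm itd_i}$ and $Er_i=d_i$. With $|e^{\mathrm ix}-1-\mathrm ix|\le x^2/2$ and (25), we obtain

$$|E\xi_i[\phi](t)|\le t^2d_i^2/2,\qquad|\xi_i[\phi](t)|\le CTt^2(1+r_i^2).\tag{27}$$

By (23), (24) and Lemma 8(c), it follows that $\|\mathbb A\xi_i[\phi](t)\|_{\mathcal E}\le CTt^2\sqrt{m/n}$.

Projection onto the disc does not increase the distance to $\phi(t)$. Thus (13) and (26), with $\varrho_i=1$, give

$$\mathcal N(\widehat\phi_{l+1})\le CT\sqrt{m/n}+CT^3\eta\,\mathcal N(\widehat\phi_l).$$

Eventually $CT^3\eta\le1/2$, and $\mathcal N(\widehat\phi_0)\le\sigma^2/2$. After $\lceil\log_2n\rceil$ steps,

$$\mathcal N(\widehat\phi)\le CT\sqrt{m/n}.\tag{28}$$

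*Step 3: proof of (21).* Since $\mathbb Ab_i=0$, (26) and (28) give

$$\sqrt n\,\|\mathbb Ab_i\{\xi_i[\widehat\phi]-\xi_i[\phi]\}(t)\|_{\mathcal E}\le CT^6\eta\sqrt m=CT^6m^{-1/4}.$$

It remains to compare $\xi_i[\phi](t)$ with $\chi_t(\varepsilon_i)$. We have

$$\xi_i[\phi](t)=\chi_t(r_i)+\phi(t)\{1-q_i[\phi](t)\}(1+\mathrm itr_i).$$

As $|\chi_t'|\le2T$ and $|\chi_t''|\le T^2$, we can write

$$\xi_i[\phi](t)=\chi_t(\varepsilon_i)-\mathrm itu_i\{e^{\mathrm it\varepsilon_i}-\phi(t)\}+Y_i,$$

where $|Y_i|\le2T|d_i|+T^2u_i^2/2+CT^3\eta(1+|r_i|)$. Hence $E|Y_i|^2\le CT^6(\eta^2+d_i^2)$. The first two terms on the right are centred, so (27) gives $|EY_i|\le T^2d_i^2/2$. By (24) and Lemma 8,

$$nE|\mathbb Ab_iY_i|^2\le CT^6\big\{n(\mathbb A|b_i|d_i^2)^2+m\,\mathbb Ab_i^2(\eta^2+d_i^2)\big\}\le CT^6m^{-1/2}.$$

Finally, the variables $\varepsilon_j\{e^{\mathrm it\varepsilon_i}-\phi(t)\}$, $i\ne j$, are orthogonal for distinct unordered pairs $\{i,j\}$. Therefore

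$$nE\big|\mathbb Ab_iu_i\{e^{\mathrm it\varepsilon_i}-\phi(t)\}\big|^2\le C\,\mathbb A\Big(b_i^2\sum_jH_{ij}^2\Big)\le C\eta.$$

These bounds prove (21).

*Step 4: proof of (22).* Put $W_i=|\widehat\phi(t)q_i[\widehat\phi](t)-\phi(t)|$. Then $W_i\le2$, and $\|W_i\|_{\mathcal E}\le CT^3\eta$ by (25) and (28). Moreover,

$$|\xi_i[\widehat\phi](t)-\chi_t(\varepsilon_i)|\le2T|r_i-\varepsilon_i|+W_i(1+T|r_i|).$$

Square and average, and apply Cauchy–Schwarz with $W_i^4\le4W_i^2$ and (23). □

The last lemma is a version of the variational characterization of Fisher information [19].

**Lemma 10.** *For $P\in\mathcal P$, the squared $L^2(P)$ distance from $\varepsilon$ to the real span of $\{\operatorname{Re}\chi_t(\varepsilon),\operatorname{Im}\chi_t(\varepsilon):t>0\}$ equals $1/I$.*

*Proof.* Let $\psi$ be $\varepsilon$ minus its projection onto the closed span, and put $v=E\psi^2$. Then $E\psi=0$ and $E\varepsilon\psi=v$. Orthogonality to $\chi_t$ and $\chi_{-t}=\overline{\chi_t}$ gives $E\psi e^{\mathrm it\varepsilon}=\mathrm itv\phi(t)$ for all real $t$.

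Suppose that $v>0$. By uniqueness of Fourier transforms, the distributional derivative of $P$ is the finite signed measure $-\psi P/v$. Thus $P$ has a density $p$, and $p'=-\psi p/v$ is integrable. Hence $p$ is absolutely continuous and $I=1/v<\infty$.

Conversely, suppose that $I<\infty$, and let $\psi_P=-p'/p$. Integration by parts gives

$$E\psi_P=0,\quad E\varepsilon\psi_P=1,\quad E\varepsilon^2\psi_P=0,\quad E\psi_Pe^{\mathrm it\varepsilon}=\mathrm it\phi(t).\tag{29}$$

So $\psi_P$ is orthogonal to the span, and $E\psi_P\psi=1$. This forces $v>0$. Hence $v=0$ exactly when $I=\infty$. □

### 6.1. Proof of Theorem 1

Put $n_1=\operatorname{tr}\Pi_0\le|D|+2(k+1)n/K^3=o(n)$ and $\theta^\perp=\theta-\Pi_0\theta$. Inequality (20) holds for every $i\notin D$, so (5) gives $|\theta^\perp|^2\le\|f\|_\alpha^2\sqrt n/K^2$. With $\boldsymbol\varepsilon$ the vector of errors,

$$(n-n_1)(\widetilde\sigma^2-\sigma^2)=\sum_i(\varepsilon_i^2-\sigma^2)-(\boldsymbol\varepsilon'\Pi_0\boldsymbol\varepsilon-n_1\sigma^2)+2\boldsymbol\varepsilon'\theta^\perp+|\theta^\perp|^2.$$

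The second and third terms are centred, with variances at most $Cn_1$ and $C|\theta^\perp|^2$. Hence

$$\sqrt n(\widetilde\sigma^2-\sigma^2)=n^{-1/2}\sum_i(\varepsilon_i^2-\sigma^2)+o_p(1).\tag{30}$$

This proves (i). The argument for (30) only needs $\|f\|_\alpha=o(K)$, and it allows varying error laws with bounded fourth moments.

For (ii), put $\tau_n=1/\log(n/\delta)\to0$. The retained weights sum to at least $n(1-\tau_n)$. By Cauchy–Schwarz, $n^2(1-\tau_n)^2\le n_0\,n\delta$, which is the claimed bound on $n_0$. It follows that $n_0^{2\alpha-1/2}\tau_n\to\infty$. The retained sample thus satisfies (C1), and (i) applies to it. □

### 6.2. Proof of Theorem 2

Let the error law be $P_n\to P$; this includes the case $P_n=P$. Quantities at sample size $n$ refer to $P_n$, and their limits refer to $P$. The variables $\varepsilon^4$ are uniformly integrable. Since $m\le K^{1/4}$, expansion (30) holds. If $\kappa=0$, the Lindeberg theorem finishes the proof. Assume from now on that $\kappa>0$.

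*Step 1: the ridge fit.* Call a random quantity *negligible* if its norm, multiplied by any fixed power of $T$, tends to zero in probability. Since $T=\lceil\log m\rceil$, the right sides of (21) and (22) are negligible.

Let $X(x)$ list the real and imaginary parts of $\chi_t(x)$ at the $T^2$ grid frequencies. Then $EX(\varepsilon)=0$ and $|X(x)|\le CT^2(1+|x|)$. Let $\beta_n$ minimize $E\{\varepsilon-\beta'X(\varepsilon)\}^2+|\beta|^2/T$, and put

$$\psi_n(x)=x-\beta_n'X(x),\qquad v_n=E\psi_n(\varepsilon)^2.$$

Comparison with $\beta=0$ gives $v_n+|\beta_n|^2/T\le\sigma^2$.

By (22), (23) and Cauchy–Schwarz, the empirical second moment matrices of $(r_i,\widehat X_i)$ and $(\varepsilon_i,X(\varepsilon_i))$ over $G$ differ negligibly. By Chebyshev's inequality, the latter matrix differs negligibly from its expectation. The inverse matrices in the two ridge solutions have operator norm at most $T$. Hence $\widehat\beta-\beta_n$ and $\widehat v-v_n$ are negligible.

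We claim that

$$\limsup_nv_n\le1/I,\tag{31}$$

where $I$ belongs to $P$. Take any finite linear combination from the span in Lemma 10. Keep its coefficients, round its frequencies to the grid, and use the characteristic function of $P_n$ in (11). The penalty tends to zero. The mean square error under $P_n$ converges to the original one under $P$, because the functions converge locally uniformly and are bounded by a fixed multiple of $1+|x|$. Lemma 10 now gives (31). If $P_n=P$, it also gives $v_n\ge1/I$, so that $v_n\to1/I$.

*Step 2: expansion of $U$.* By (17),

$$\Big|n^{-1/2}\sum_ia_i\theta_i\Big|\le\Delta\|f\|_\alpha/L_n\le\Delta\to0.$$

By (21), $\sqrt n\,\mathbb Ab_i\{\widehat X_i-X(\varepsilon_i)\}$ is negligible. Also $|\sqrt n\,\mathbb Ab_iX(\varepsilon_i)|=O_p(T^2)$. Therefore

$$\sqrt n\,U=n^{-1/2}\sum_ia_i\varepsilon_i-\sqrt n\,\mathbb Ab_i\{\varepsilon_i-\psi_n(\varepsilon_i)\}+o_p(1).$$

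The second term has bounded variance, so we may replace the divisor $|G|$ in it by $n$. Set $b_i=0$ for $i\notin G$. Lemma 8(a) gives $n^{-1}\sum(a_i-b_i-\kappa)^2\to0$. Hence

$$\sqrt n\,U=n^{-1/2}\sum_i\{\kappa\varepsilon_i+b_i\psi_n(\varepsilon_i)\}+o_p(1).\tag{32}$$

*Step 3: the limit law.* Every subsequence has a further subsequence along which $v_n\to v\le1/I$. Work along such a subsequence. By (23) and the weak law of large numbers, $\mathbb Ar_i^3\to\mu_3$ in probability. The coefficient multiplying $U$ in (15) therefore converges to

$$\lambda=\frac{\mu_3}{\kappa\sigma^2+(1-\kappa)v}.$$

By (30) and (32),

$$\sqrt n(\widehat\sigma^2-\sigma^2)=n^{-1/2}\sum_i(\varepsilon_i^2-\sigma^2-\lambda\kappa\varepsilon_i)-\lambda n^{-1/2}\sum_ib_i\psi_n(\varepsilon_i)+o_p(1).$$

The first array satisfies Lindeberg's condition by uniform integrability. The second does so because

$$n^{-2}\sum_ib_i^4\,E\psi_n(\varepsilon)^4\le CT^{10}m^{-8}\to0.$$

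Their termwise difference then satisfies it too. The two sums are uncorrelated, since $\sum b_i=0$. The limit is therefore centred normal, with variance

$$\mu_4-\sigma^4-2\lambda\kappa\mu_3+\lambda^2\{\kappa^2\sigma^2+\kappa(1-\kappa)v\}=\mu_4-\sigma^4-\frac{\kappa\mu_3^2}{\kappa\sigma^2+(1-\kappa)v}.$$

This expression is nondecreasing in $v$ and equals $V$ at $v=1/I$. Both assertions follow. □

### 6.3. Proof of Theorem 3

We use two classical facts [20].

First, suppose that independent observations have densities $p_{nit}$, with $p_{ni0}=p$, and that for each real $t$,

$$\sum_i\int\big(\sqrt{p_{nit}}-\sqrt p-\tfrac12t\,S_{ni}\sqrt p\big)^2\to0.$$

Suppose also that the scores $S_{ni}$ are centred, satisfy Lindeberg's condition, and have total variance tending to $J>0$. Then the experiments are locally asymptotically normal with information $J$.

Second, for such experiments and any real $d$, the Hájek–Le Cam theorem gives

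$$\lim_{t_0\to\infty}\liminf_n\inf_S\sup_{|t|\le t_0}E_t\,\ell(S-dt)\ge E\,\ell(dJ^{-1/2}Z),\tag{33}$$

where randomized estimators are allowed.

*Lower bound when $I<\infty$.* We may assume that $V>0$. Suppose that the bound fails. Then there are $\mathcal U$, $\epsilon>0$ and integers $n_1<n_2<\cdots$ such that $L_{n_j}\ge j$ and

$$\mathcal R_{n_j}(\mathcal U,j^2)\le E\,\ell(\sqrt VZ)-\epsilon.\tag{34}$$

Monotonicity and (C3) give $\kappa_{n_j}(j)\to\kappa$. Along this subsequence we may therefore define $g$ and $\pi$ with $j$ in place of $L_n$, and Lemma 6 remains valid. Put $\rho=1-\kappa$.

Fix $\tau\in\mathbb R$ and a bounded function $u$ with $Eu(\varepsilon)=E\varepsilon u(\varepsilon)=0$. Consider the submodel with error density and mean

$$(1+tu/\sqrt n)\,p,\qquad f=t\tau g/\sqrt n.$$

For bounded $t$ and large $j$, the error law lies in $\mathcal U$, and $\|f\|_\alpha\le|t\tau|j\le j^2$. The error variance is $\sigma^2+td/\sqrt n$, where $d=E\varepsilon^2u(\varepsilon)$.

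Because $I<\infty$ and translation is continuous in $L^2(dx)$, we have, in that space,

$$\sqrt{\{1+su(\cdot-s')\}\,p(\cdot-s')}=\sqrt p\,\{1+\tfrac12(su+s'\psi_P)\}+o(|s|+|s'|).$$

The density of $z_i$ corresponds to $s=t/\sqrt n$ and $s'=t\tau\pi_i/\sqrt n$. By Lemma 6(b) and (d), the first fact applies with $S_{ni}=n^{-1/2}(u+\tau\pi_i\psi_P)$ and

$$J=Eu^2+2\tau\rho\,Eu\psi_P+\tau^2\rho I=E(u+\tau\rho\psi_P)^2+\tau^2\rho\kappa I,$$

provided that $J>0$. Now choose

$$\tau=\frac{\mu_3}{\kappa I\sigma^2+\rho},\qquad\lambda_0=\kappa I\tau,\qquad u_*(x)=x^2-\sigma^2-\lambda_0x-\tau\rho\psi_P(x).$$

Since $\lambda_0\sigma^2+\tau\rho=\mu_3$, the identities (29) give $Eu_*=E\varepsilon u_*=0$. At $u=u_*$, the formulas for $d$ and $J$ become

$$d=\mu_4-\sigma^4-\lambda_0\mu_3=V,\qquad J=\mu_4-\sigma^4-2\lambda_0\mu_3+\lambda_0(\lambda_0\sigma^2+\tau\rho)=V.$$

Bounded functions are dense in $L^2(P)$, and they remain dense in a closed subspace of finite codimension. We can thus choose an admissible bounded $u$ with $d^2/J$ arbitrarily close to $V$. Then (33) contradicts (34).

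*Lower bound when $I=\infty$.* The laws $P*N(0,s)$ have finite Fisher information and converge to $P$ as $s\downarrow0$. Every open neighbourhood of $P$ is a neighbourhood of these laws for small $s$, so the preceding bound applies to it. Expression (3) is continuous in the moments and nondecreasing in $1/I$. The lower limit of its values at $P*N(0,s)$ is therefore at least its value at $P$, which gives the bound.

*Upper bound.* Assume (C1), and suppose that $\overline{\mathcal R}(P)>E\,\ell(\sqrt VZ)+\epsilon$. Since $\Lambda_n\to\infty$, we can find increasing $n_j$, laws within distance $1/j$ of $P$, and means with norm at most $\Lambda_{n_j}$, at which the risk of $\widehat\sigma^2$ exceeds $E\,\ell(\sqrt VZ)+\epsilon$. This contradicts Theorem 2. □

### 6.4. Proof of Theorem 4

We hide the variance in a random mean, as in [7]. If (C1) fails, there are $M$, $\epsilon\in(0,1)$ and a subsequence along which a set $B$ of $\lfloor\epsilon n\rfloor$ indices satisfies $c_i\le Mn^{1/2-2\alpha}$. Let $\Psi$ be smooth and supported in $(-1/2,1/2)$, with $\Psi(0)=1$.

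Fix $t_0>0$. For $|t|\le t_0$, take errors $N(0,\sigma^2+t/\sqrt n)$ and the mean

$$f(x)=b\sum_{i\in B}\pm\sqrt{c_i}\,\Psi(nx-i),\qquad b^2=(t_0-t)/\sqrt n,$$

with independent fair signs. For every choice of signs, $\|f\|_\alpha\le C\sqrt{Mt_0}$.

Put $s^2=\sigma^2+t_0/\sqrt n$. After averaging over the signs, the $z_i$ are independent. For $i\in B$, their law is the equal mixture of $N(b,s^2-b^2)$ and $N(-b,s^2-b^2)$. With $r=b^2/s^2$, a Gaussian integration shows that its chi-squared divergence from $N(0,s^2)$ is

$$(1-r^2)^{-1/2}\exp\Big(-\frac{r^2}{1-r^2}\Big)\cosh\Big(\frac r{1-r^2}\Big)-1=O(r^4)=O(n^{-2}).$$

Uniformly in $|t|\le t_0$, the observations in $B$ are thus within $o(1)$ in total variation of a sample whose law does not depend on $t$. Since $\ell$ is bounded, they may be treated as randomization.

The remaining observations form a normal sample with limiting information $(1-\epsilon)/(2\sigma^4)$ for $t$. Letting $t_0\to\infty$ and using (33), we obtain

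$$\overline{\mathcal R}(P)\ge E\,\ell\big(\sqrt{2/(1-\epsilon)}\,\sigma^2Z\big).$$

Our assumptions on $\ell$ make $E\,\ell(aZ)$ strictly increasing in $a>0$, so the theorem follows. □

### 6.5. Proof of Theorem 5

(i) With $\Psi$ as above, the function $\sum_{i:c_i\le M}\sqrt{c_i}\,\Psi(nx-i)$ has norm at most $C\sqrt M\,n^\alpha\le C\sqrt{Mn}$. Using it in (4) gives

$$\kappa_n(C\sqrt M)\le\frac{\#\{i:c_i>M\}}n\le\frac{\sum_ic_i}{Mn}.$$

Let $n\to\infty$ and then $M\to\infty$.

(ii) Condition (C1) follows from the ergodic theorem, because $n^{1/2-2\alpha}\to0$. Put $\kappa_*=1-(Ew_1)^2/Ew_1^2$. Using the constant function $Ew_1/Ew_1^2$ in (4) gives $\limsup_n\kappa_n(L)\le\kappa_*$ for every $L>0$.

For the reverse inequality, fix an integer $M$ and define

$$S_j=\min_{\deg u\le k}\frac1M\sum_{l=1}^M\{1-w_{j+l}\,u(l/M)\}^2\in[0,1].$$

On any window of $M$ consecutive design points, a function admissible in (4) is within $L\sqrt n(M/n)^\alpha$ of a polynomial of degree at most $k$. Each index lies in at most $M$ windows. Minkowski's inequality therefore gives

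$$\Big(\frac1n\sum_{j=0}^{n-M}S_j\Big)^{1/2}\le\kappa_n(L)^{1/2}+L\sqrt n\Big(\frac Mn\Big)^\alpha\Big(\frac1n\sum_iw_i^2\Big)^{1/2}.$$

The last term tends to zero, since $\alpha>1/2$. By the ergodic theorem, almost surely $\liminf_n\kappa_n(L)\ge ES_0$ for all $L$ and $M$.

As $M\to\infty$, the ergodic theorem and summation by parts show that the quadratic function of $u$ defining $S_0$ converges coefficientwise to

$$\int_0^1\{1-2u(t)Ew_1+u(t)^2Ew_1^2\}\,dt.$$

This limit has a positive definite quadratic part and minimum $\kappa_*$. Hence $S_0\to\kappa_*$ almost surely, and $ES_0\to\kappa_*$ by bounded convergence. Thus $\kappa_n(L)\to\kappa_*$ for every $L>0$. □

## References

[1] Y. Zhou, Y. Cheng, and T. Tong, "A least squares method for variance estimation in heteroscedastic nonparametric regression," *Journal of Applied Mathematics*, Article ID 585146, 2014.

[2] J. Rice, "Bandwidth choice for nonparametric regression," *The Annals of Statistics*, vol. 12, pp. 1215–1230, 1984.

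[3] P. Hall, J. W. Kay, and D. M. Titterington, "Asymptotically optimal difference-based estimation of variance in nonparametric regression," *Biometrika*, vol. 77, pp. 521–528, 1990.

[4] P. Hall and J. S. Marron, "On variance estimation in nonparametric regression," *Biometrika*, vol. 77, pp. 415–419, 1990.

[5] T. Tong and Y. Wang, "Estimating residual variance in nonparametric regression using least squares," *Biometrika*, vol. 92, pp. 821–830, 2005.

[6] T. Tong, Y. Ma, and Y. Wang, "Optimal variance estimation without estimating the mean function," *Bernoulli*, vol. 19, pp. 1839–1854, 2013.

[7] L. Wang, L. D. Brown, T. T. Cai, and M. Levine, "Effect of mean on variance function estimation in nonparametric regression," *The Annals of Statistics*, vol. 36, pp. 646–664, 2008.

[8] Y. Shen, C. Gao, D. Witten, and F. Han, "Optimal estimation of variance in nonparametric regression with random design," *The Annals of Statistics*, vol. 48, 2020.

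[9] P. M. Aronow and P. Lopatto, "Nearly-minimax variance estimation under rough random design," arXiv:2607.13170, 2026.

[10] E. Dobriban, R. Mukherjee, J. M. Robins, and Z. Wang, "Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach," arXiv:2609.08783, 2026.

[11] Y. Zhou, Y. Cheng, L. Wang, and T. Tong, "Optimal difference-based variance estimation in heteroscedastic nonparametric regression," *Statistica Sinica*, vol. 25, pp. 1377–1397, 2015.

[12] U. U. Müller, A. Schick, and W. Wefelmeyer, "Estimating functionals of the error distribution in parametric and nonparametric regression," *Journal of Nonparametric Statistics*, vol. 16, 2004.

[13] A. Schick and Y. Zhu, "Efficient estimation of the error distribution in a varying coefficient regression model," *Mathematical Methods of Statistics*, vol. 26, 2017.

[14] D. L. Donoho, "Statistical estimation and optimal recovery," *The Annals of Statistics*, vol. 22, pp. 238–270, 1994.

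[15] P. Hall and M. A. Martin, "On bootstrap resampling and iteration," *Biometrika*, vol. 75, pp. 661–671, 1988.

[16] A. Feuerverger and P. McDunnough, "On the efficiency of empirical characteristic function procedures," *Journal of the Royal Statistical Society B*, vol. 43, pp. 20–27, 1981.

[17] W. K. Newey, "Adaptive estimation of regression models via moment restrictions," *Journal of Econometrics*, vol. 38, pp. 301–339, 1988.

[18] C. Fefferman and D. H. Phong, "On positivity of pseudo-differential operators," *Proceedings of the National Academy of Sciences*, vol. 75, pp. 4673–4674, 1978.

[19] P. J. Huber, *Robust Statistics*, Wiley, New York, 1981.

[20] L. Le Cam and G. L. Yang, *Asymptotics in Statistics: Some Basic Concepts*, 2nd edition, Springer, New York, 2000.
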